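# A short proof that the strong relaxations of the robust knapsack problem coincide

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the 0–1 knapsack problem under the budgeted weight uncertainty of Bertsimas and Sim, with nonnegative deviations and an integer budget. Joung, Oh and Lee proved that two extended formulations of Atamtürk and the submodular formulation of Joung and Park have the same linear programming relaxation in the space of the item variables. We give a short, self-contained proof of this theorem. One inclusion follows from the slopes of the upper envelope of finitely many lines, and the other from a single subgradient. The proof needs no submodularity, no description of extreme points, no decomposition algorithm and no convex hull theorem.

**Keywords:** Robust knapsack problem, Budgeted uncertainty, Extended formulations, Linear programming relaxations, Threshold rounding

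## 1 Introduction

In the robust optimization model of Bertsimas and Sim (2003, 2004), a solution must stay feasible when a limited number of coefficients move from their nominal values to their worst values. The model has a compact linear reformulation. With binary variables, however, the linear programming (LP) relaxation of that reformulation can be weak.

The robust knapsack problem (RKP) is a basic example. Each item $i\in N=\{1,\dots,n\}$ has a profit $p_i\ge0$, a nominal weight $\bar a_i\ge0$ and a deviation $d_i\ge0$. A capacity $b\ge 0$ and a budget $\Gamma\in\{0,\dots,n\}$ are given. Write $y(X)=\sum_{i\in X}y_i$ for a vector $y$ and a set $X\subseteq N$, and put

$$g(X)=\max\{d(R): R\subseteq X,\ |R|\le\Gamma\}.$$

RKP asks for a set $X$ that maximizes $p(X)$ subject to $\bar a(X)+g(X)\le b$.

Atamtürk (2006) strengthened the compact model with an exponential family of inequalities. He proved that they describe the convex hull of a mixed-integer substructure, and gave an equivalent system of polynomial size. Joung and Park (2021) used the submodularity of $g$ to obtain a formulation in the item variables alone. Joung, Oh and Lee (2023) then showed that the three LP relaxations coincide in the item variables.

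Their proof of one inclusion lists the extreme points of the submodular polyhedron of $g$ by the theorem of Edmonds (1970). A labeling algorithm then splits each extreme point into $\Gamma$ of Atamtürk's inequalities. For the other inclusion, they pass to a dual LP with one multiplier per inequality and estimate a weighted sum of greedy vectors by diminishing returns. One can also deduce the result from Atamtürk's convex hull theorem and the description of the convex envelope of a submodular function (Lovász, 1983), but this leaves the work inside those two theorems.

In this paper, we prove the result directly. We lower every item variable by the same amount $t$ and follow the most violated of Atamtürk's inequalities. The rate at which its violation falls is a threshold that bounds $g$ on the level set at $t$, and integrating over $t$ gives the first inclusion. For the second, we take one subgradient and test it on 0–1 vectors. The only outside facts used are the existence of subgradients of a finite convex function and the attainment of optima in linear programs.

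Several ingredients are known. The threshold formula for $g$ is due to Bertsimas and Sim (2003). Averaging over level sets underlies the extension of Lovász (1983) and the integrality proofs by dependent rounding of Bertsimas et al (1999). Our second inclusion uses the viewpoint of Atamtürk and Narayanan (2022), who study linear minorants of arbitrary set functions. Kılınç-Karzan et al (2022) proved a related result for the function $g$ with $\Gamma=1$: mixing inequalities are polymatroid inequalities. To our knowledge, the envelope argument of Proposition 2 is new in this setting.

Section 2 states the formulations, Section 3 contains the proof, and Section 4 concludes.

## 2 Formulations of RKP

Number the items so that $0=d_0\le d_1\le\dots\le d_n$. Let $z^+=\max\{z,0\}$, and let $\mathbf 1_X$ be the indicator vector of $X$. Every formulation maximizes $p^Tx$ over binary $x$. We state only the LP relaxations, and the bounds $\mathbf 0\le x\le\mathbf 1$ are part of each of them.

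The model RKP-Cut (Fischetti and Monaci, 2012) imposes $\bar a^Tx+\sum_{i\in R}d_ix_i\le b$ for every $R\subseteq N$ with $|R|\le\Gamma$. The model RKP-Dual (Bertsimas and Sim, 2004) has further variables $v\ge\mathbf 0$ and $u\ge0$. Its constraints are $u+v_i\ge d_ix_i$ for $i\in N$, and

$$\bar a^Tx+\Gamma u+v(N)\le b. \tag{1}$$

The two models are linked by the following formula.

**Proposition 1** (Bertsimas and Sim, 2003) *For $c\in\mathbb R^n_+$ and $X\subseteq N$,*

$$\max_{R\subseteq X,\ |R|\le\Gamma}c(R)=\min_{\theta\ge0}\Big\{\Gamma\theta+\sum_{i\in X}(c_i-\theta)^+\Big\}. \tag{2}$$

*Proof* Summing $c_i\le\theta+(c_i-\theta)^+$ over $R$ gives "$\le$". If $|X|\le\Gamma$, equality holds for $R=X$ and $\theta=0$. Otherwise, it holds when $R$ indexes $\Gamma$ largest values in $X$ and $\theta$ is the largest remaining value. $\square$

Let $\mathcal S$ be the set of increasing tuples $\tau=(\tau_1,\dots,\tau_s)$ of items, including the empty tuple, and put $\tau_0=0$. The *height* of $\tau$ is $h_\tau=d_{\tau_s}$. Atamtürk's inequalities are

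$$L_\tau(x,v):=\sum_{j=1}^s\Big[(d_{\tau_j}-d_{\tau_{j-1}})x_{\tau_j}-v_{\tau_j}\Big]\le u,\qquad\forall\tau\in\mathcal S. \tag{3}$$

The empty tuple has height $0$ and gives $u\ge0$. The order chosen among equal deviations does not matter, because for $v\ge\mathbf 0$, deleting an entry whose deviation equals that of its predecessor only strengthens (3). Let

$$\mathcal P'=\{(x,v,u):(3),\ \mathbf 0\le x\le\mathbf 1,\ v\ge\mathbf 0\},\qquad \mathcal P=\{(x,v,u)\in\mathcal P':(1)\}.$$

The relaxation of RKP-Atam1 is $\mathcal P$. The relaxation $\mathcal Q$ of RKP-Atam2 has further variables $w_0,\dots,w_{n+1}$, and is obtained from $\mathcal P$ by replacing (3) with

$$\begin{aligned}
w_j-w_i&\le v_j-(d_j-d_i)x_j, && 0\le i<j\le n,\\
w_{n+1}-w_i&\le u, && 0\le i\le n,\\
w_{n+1}-w_0&\ge0.
\end{aligned}\tag{4}$$

Finally, let

$$\Pi_g=\{\pi\in\mathbb R^n:\pi(X)\le g(X),\ \forall X\subseteq N\}$$

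and

$$\mathcal R=\{x\in[0,1]^n:(\bar a+\pi)^Tx\le b,\ \forall\pi\in\Pi_g\}.$$

The relaxation $\mathcal R_g$ of RKP-Sub (Joung and Park, 2021) is defined like $\mathcal R$, with $\pi$ restricted to the extreme points of $\Pi_g$.

## 3 Comparison of the formulations

The main theorem of Joung et al (2023) is the equality $\mathcal R=proj_x(\mathcal P)$. We prove its two inclusions as Theorems 3 and 4. The first rests on turning a point of $\mathcal P'$ into a family of thresholds for (2).

**Proposition 2** *For every $(x,v,u)\in\mathcal P'$, there is a step function $\theta:[0,1]\to\mathbb R_+$ such that*

$$\int_0^1\theta(t)\,dt\le u\qquad\text{and}\qquad\int_0^{x_i}(d_i-\theta(t))^+\,dt\le v_i,\quad\forall i\in N. \tag{5}$$

*Proof* Write $L_\tau=L_\tau(x,v)$, and for real $t$ define

$$\phi(t)=\max_{\tau\in\mathcal S}\,\{L_\tau-t\,h_\tau\}.$$

Let $\theta(t)$ be the least height of a tuple that attains this maximum. The function $\phi$ is convex and piecewise linear with right derivative $-\theta$, so $\theta$ is a nonincreasing step function. We have $\phi(0)\le u$ by (3), and $\phi(1)\ge0$ by the empty tuple. Hence $\int_0^1\theta(t)\,dt=\phi(0)-\phi(1)\le u$.

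Fix $i\in N$. If $\theta(x_i)\ge d_i$, the second integrand in (5) vanishes on $[0,x_i]$. Otherwise, take a tuple $\tau$ that attains $\phi(x_i)$ and has $h_\tau<d_i$, and append $i$ to it. The new tuple $\tau'\in\mathcal S$ has height $d_i$, and

$$L_{\tau'}=L_\tau+(d_i-h_\tau)x_i-v_i=\phi(x_i)+d_ix_i-v_i.$$

For every $r\in[0,x_i]$, the inequality $L_{\tau'}-rd_i\le\phi(r)$ therefore gives

$$\int_r^{x_i}(d_i-\theta(t))\,dt=d_i(x_i-r)+\phi(x_i)-\phi(r)\le v_i.$$

Since $d_i-\theta$ is nondecreasing, choosing $r=\inf\{t\ge0:\theta(t)<d_i\}$ gives (5). $\square$

**Theorem 3** $proj_x(\mathcal P)\subseteq\mathcal R$.

*Proof* Let $(x,v,u)\in\mathcal P$ and $\pi\in\Pi_g$. Take $\theta$ from Proposition 2, and put $X_t=\{i\in N:x_i>t\}$. Then

$$\begin{aligned}
\pi^Tx=\int_0^1\pi(X_t)\,dt&\le\int_0^1g(X_t)\,dt &&(\pi\in\Pi_g)\\
&\le\int_0^1\Big[\Gamma\theta(t)+\sum_{i\in X_t}(d_i-\theta(t))^+\Big]dt &&\text{(by (2))}\\
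&\le\Gamma u+v(N) &&\text{(by (5))}\\
&\le b-\bar a^Tx &&\text{(by (1))}.
\end{aligned}$$

Thus $x\in\mathcal R$. $\square$

**Theorem 4** $\mathcal R\subseteq proj_x(\mathcal P)$.

*Proof* For $y\in\mathbb R^n$, let

$$D(y)=\min_{v,u}\{\Gamma u+v(N):v\ge\mathbf 0,\ L_\tau(y,v)\le u\ \ \forall\tau\in\mathcal S\}.$$

This LP is feasible and bounded below by $0$, so the minimum is attained. Adding and scaling feasible solutions shows that $D$ is convex and positively homogeneous.

We claim that $D(\mathbf 1_X)\le g(X)$ for every $X\subseteq N$. Let $u$ be a minimizing threshold in (2) for $c=d$. Set $v_i=(d_i-u)^+$ for $i\in X$ and $v_i=0$ otherwise, so that $\Gamma u+v(N)=g(X)$. If $\tau$ has no entry in $X$, then $L_\tau(\mathbf 1_X,v)=0\le u$. If $k$ is its last entry in $X$, then $L_\tau(\mathbf 1_X,v)\le d_k-v_k\le u$, because the nonnegative coefficients up to that entry sum to $d_k$. This proves the claim.

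Now let $x\in\mathcal R$. A finite convex function on $\mathbb R^n$ has a subgradient at every point (Rockafellar, 1970, Theorem 23.4), so some $\pi$ satisfies $D(y)\ge D(x)+\pi^T(y-x)$ for all $y$. Taking $y=\mathbf 0$ and $y=2x$ gives $D(x)=\pi^Tx$. Taking $y=\mathbf 1_X$ then gives $\pi(X)\le D(\mathbf 1_X)\le g(X)$. Hence $\pi\in\Pi_g$, and

$$\bar a^Tx+D(x)=(\bar a+\pi)^Tx\le b.$$

An optimal $(v,u)$ for $D(x)$ therefore satisfies $(x,v,u)\in\mathcal P$. $\square$

This completes the proof of the main theorem. The following example shows the envelope at work.

*Example 1* Let $d=(3,6,9)$, $x=(1,\frac23,\frac13)$, $v=(1,1,1)$ and $u=3$. Then

$$\phi(t)=\max\{0,\ 2-3t,\ 3-6t,\ 3-9t\}.$$

So $\theta$ takes the values $6,3,0$ on the three thirds of $[0,1]$, and all the bounds in (5) are tight. For $\Gamma=2$, the proof of Theorem 3 gives $\pi^Tx\le 9$ for every $\pi\in\Pi_g$. Equality holds for $\pi=(3,6,6)$.

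The remaining comparisons in Joung et al (2023) are routine, and we include their proofs for completeness. Let $z_{LP}^{model}$ denote the optimal value of the relaxation of a model.

**Corollary 5** $\mathcal R_g=\mathcal R=proj_x(\mathcal P)=proj_x(\mathcal Q)$, *and*

$$z_{LP}^{\text{RKP-Dual}}=z_{LP}^{\text{RKP-Cut}}\ \ge\ z_{LP}^{\text{RKP-Atam1}}=z_{LP}^{\text{RKP-Atam2}}=z_{LP}^{\text{RKP-Sub}}.$$

*Proof* Theorems 3 and 4 give $\mathcal R=proj_x(\mathcal P)$. The polyhedron $\Pi_g$ contains $\mathbf 0$ and is bounded above in each coordinate, so it contains no line. For $x\ge\mathbf 0$, the maximum of $\pi^Tx$ over $\Pi_g$ is thus finite and attained at an extreme point. Hence $\mathcal R_g=\mathcal R$.

Following Atamtürk (2006), consider the acyclic graph on $0,\dots,n+1$ with arcs $(i,j)$ for $i<j$. Give each arc the length on the right side of its constraint in (4). Paths from $0$ to $n+1$ correspond to tuples, and the path of $\tau$ has length $u-L_\tau(x,v)$. If (4) holds, every such length is at least $w_{n+1}-w_0\ge0$, which is (3). If (3) holds, the shortest-path distances from node $0$ satisfy (4). Hence $\mathcal P=proj_{x,v,u}(\mathcal Q)$.

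Finally, (2) with $X=N$ and $c_i=d_ix_i$ shows that RKP-Dual and RKP-Cut admit the same vectors $x$. The inequality holds because the tuples with one entry in (3) give the constraints $u+v_i\ge d_ix_i$. $\square$

*Remark 1* Theorems 3 and 4 use $g$ only through the right side of (2) with $c=d$. They therefore hold, with the same proofs, for every real $\Gamma\ge0$ when $g$ is defined by that expression. This covers the fractional budgets of Bertsimas and Sim (2004).

*Remark 2* Atamtürk's convex hull theorem, which we did not use, also follows from Proposition 2. It states that $\mathcal P'=conv(\mathcal Y)$, where $\mathcal Y$ consists of the nonnegative $(x,v,u)$ with $x$ binary and $u+v_i\ge d_ix_i$ for all $i$. The last-entry argument in Theorem 4 gives $\mathcal Y\subseteq\mathcal P'$. Conversely, let $(x,v,u)\in\mathcal P'$, and put $v^t_i=(d_i-\theta(t))^+$ for $i\in X_t$ and $v_i^t=0$ otherwise. The finitely many points $(\mathbf 1_{X_t},v^t,\theta(t))$ lie in $\mathcal Y$. By (5), their average over $t\in[0,1]$ is $(x,v',u')$ with $v'\le v$ and $u'\le u$. Since $\mathcal Y$ is closed under increasing $v$ and $u$, we get $(x,v,u)\in conv(\mathcal Y)$.

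## 4 Conclusion

We gave a direct proof that the relaxations of RKP-Atam1, RKP-Atam2 and RKP-Sub coincide in the item variables. The slopes of one upper envelope, which does not depend on $\Gamma$ or $\pi$, verify all the inequalities of $\mathcal R$ at once, and one subgradient gives the converse. The formulations are unchanged, so we refer to Joung et al (2023) for their computational comparison.
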